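\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Tikhonov and Truncated SVD Regularized CCA\\ from a Single Sum of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized canonical correlation analysis (CCA) is a standard tool for matching two views of the same data. The main theorem of Mroueh, Marcheret and Goel solves its Tikhonov and truncated SVD forms by one singular value decomposition of a filtered correlation operator. We make two contributions. Firstly, we prove both forms at once by writing the gap to the optimum as a sum of squares. The proof uses only the existence of the SVD, and no trace inequality or variational principle. Secondly, we show that the truncated problem as originally printed can be unbounded, so that this part of the theorem needs a correction. We determine exactly when the printed problem has a maximum, and prove the original formulas in all those cases. For the corrected problem we prove them in every case.
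\end{abstract}

\section{Introduction: Regularized CCA}
CCA \cite{Hotelling} looks for maximally correlated linear embeddings of two data matrices, and can be computed with the SVD \cite{BG}. In their work on image and text retrieval, Mroueh, Marcheret and Goel \cite[Theorem 1]{MMG} extend this computation to Tikhonov regularization \cite{Vinod} and to truncated SVD (T-SVD) regularization. They treat each regularizer by its own change of variables, and then quote the variational characterization of the SVD, which carries the whole optimality claim. This note offers the following.

1) \emph{One identity for both regularizers.} In that theorem the embedding dimension equals the dimension of the smaller view. The constraint on that view therefore says that a \emph{square} matrix is orthogonal. This makes the objective a weighted sum of inner products of unit vectors, and optimality follows by expanding a square, as in the orthogonal Procrustes problem \cite{Schonemann,Cliff}.

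2) \emph{The exact range of the T-SVD statement.} The T-SVD problem of \cite{MMG} truncates the constraints but not the objective. We show that it is either unbounded or identical to the problem in which both are truncated.

\head{Notation.} Let $X\in\mathbb{R}^{n\times m_x}$ and $Y\in\mathbb{R}^{n\times m_y}$ be the centered data matrices, with $n>\max(m_x,m_y)$. Every SVD is thin, with singular values in decreasing order. We fix an SVD $X=U_x\Sigma_xV_x^\top$, where $\Sigma_x=\mathrm{diag}(\sigma_{x,1},\dots,\sigma_{x,m_x})$ and $V_x$ is square and orthogonal. Keeping the first $k_x$ singular triplets gives $X_{k_x}=U_{k_x}\Sigma_{k_x}V_{k_x}^\top$. We take $1\le k_x\le\operatorname{rank}X$, as is needed for $\Sigma_{k_x}^{-1}$ to exist. Each definition made for $X$ is also made for $Y$. Neither matrix is assumed to have full rank.

\section{Regularized CCA: Formulation and Computation}
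\head{Tikhonov and Truncated SVD Problems.} For $\gamma_x,\gamma_y>0$ and $k=\min(m_x,m_y)$, the Tikhonov problem in $U\in\mathbb{R}^{m_x\times k}$ and $V\in\mathbb{R}^{m_y\times k}$ is
\begin{equation}\label{eq:tikh}
\max\ \Tr(U^\top X^\top YV)\quad\text{subject to}\quad
U^\top(X^\top X+\gamma_xI)U=V^\top(Y^\top Y+\gamma_yI)V=I_k .
\end{equation}
With $k=\min(k_x,k_y)$, the T-SVD problem printed in \cite{MMG} is
\begin{equation}\label{eq:printed}
\max\ \Tr(U^\top X^\top YV)\quad\text{subject to}\quad
U^\top X_{k_x}^\top X_{k_x}U=V^\top Y_{k_y}^\top Y_{k_y}V=I_k .
\end{equation}
These constraints leave the discarded directions free, and \eqref{eq:printed} can have supremum $+\infty$ (Section \ref{sec:example}). Truncating the objective as well gives the corrected problem
\begin{equation}\label{eq:tsvd}
\max\ \Tr(U^\top X_{k_x}^\top Y_{k_y}V)\quad\text{subject to}\quad
U^\top X_{k_x}^\top X_{k_x}U=V^\top Y_{k_y}^\top Y_{k_y}V=I_k .
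\end{equation}
Let $\Pi_x=V_{k_x}V_{k_x}^\top$ be the projector on the retained directions, so that $X\Pi_x=X_{k_x}\Pi_x=X_{k_x}$. Then \eqref{eq:tsvd} amounts to \eqref{eq:printed} restricted to $U=\Pi_xU$ and $V=\Pi_yV$. The proof in \cite{MMG} makes this restriction tacitly when it inverts the map $U\mapsto\Sigma_{k_x}V_{k_x}^\top U$.

We now state the theorem of \cite{MMG}. The only change is the boundedness condition on \eqref{eq:printed}, without which there is no maximizer to describe. The proof is in Appendix \ref{ap:proofs}.

\begin{theorem}[Regularized CCA]\label{theo:main}~
\begin{enumerate}
\item Tikhonov Regularization. Let $P_x\Sigma P_y^\top$ be an SVD of
\[
T_{\gamma_x,\gamma_y}=(\Sigma_x^2+\gamma_xI)^{-\frac12}\Sigma_x\,U_x^\top U_y\,\Sigma_y(\Sigma_y^2+\gamma_yI)^{-\frac12}.
\]
Then $U_*=V_x(\Sigma_x^2+\gamma_xI)^{-\frac12}P_x$ and $V_*=V_y(\Sigma_y^2+\gamma_yI)^{-\frac12}P_y$ solve \eqref{eq:tikh}, with canonical correlations $U_*^\top X^\top YV_*=\Sigma$.

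\item Truncated SVD Regularization. Let $P_x\Sigma P_y^\top$ be an SVD of $T_{k_x,k_y}=U_{k_x}^\top U_{k_y}$. Then $U_*=V_{k_x}\Sigma_{k_x}^{-1}P_x$ and $V_*=V_{k_y}\Sigma_{k_y}^{-1}P_y$ solve \eqref{eq:tsvd}, with canonical correlations $U_*^\top X^\top YV_*=\Sigma$. They also solve \eqref{eq:printed} whenever that problem is bounded above.

\item Spectral Filtering. Let $f_{\gamma_x}(s)=s/\sqrt{s^2+\gamma_x}$. Let $f_{k_x}(s)=1$ for $s\ge\sigma_{x,k_x}$, and $f_{k_x}(s)=0$ otherwise. With the filters acting on diagonal entries,
\[
T_{\gamma_x,\gamma_y}=f_{\gamma_x}(\Sigma_x)\,U_x^\top U_y\,f_{\gamma_y}(\Sigma_y),
\]
and $T_{k_x,k_y}$ is the leading $k_x\times k_y$ block of $f_{k_x}(\Sigma_x)\,U_x^\top U_y\,f_{k_y}(\Sigma_y)$.
\end{enumerate}
\end{theorem}

\head{Boundedness of the Printed Problem.} The next proposition, also proved in Appendix \ref{ap:proofs}, says that \eqref{eq:printed} has a solution only if truncation loses no cross-covariance. It is not used in the proof of Theorem \ref{theo:main}.

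\begin{proposition}[Boundedness]\label{prop:bounded}
Problem \eqref{eq:printed} is bounded above if and only if $X^\top Y=X_{k_x}^\top Y_{k_y}$.
\end{proposition}

\begin{remark}
The algorithms of \cite{MMG} compute the pair $(U_*,V_*)$. The correction concerns which problem this pair solves, and does not affect those algorithms or the experiments based on them.
\end{remark}

\section{Relation to Previous Work}
The formulas in Theorem \ref{theo:main} are not ours. The unregularized ones are due to Bj\"orck and Golub \cite{BG}; see also \cite{GZ} for the least squares form of CCA. The statement followed here is that of \cite{MMG}. King \cite{King} studies both regularizers for stochastic processes. Song et al.\ \cite{Song} obtain the singular values of $T_{k_x,k_y}$ as the canonical correlations after principal component reduction, which is problem \eqref{eq:tsvd}.

The usual derivation whitens each view by an invertible substitution and then solves a trace problem over two orthonormal frames; \cite{Gordon} gives a recent account for positive definite covariances. The trace problem is usually settled by the inequalities of von Neumann \cite{vN} or Fan \cite{Fan}; see for instance the use of the former in \cite{Wells}. These need a proof of their own, such as Mirsky's argument with doubly stochastic matrices \cite{Mirsky}. They also cover smaller embedding dimensions, which Theorem \ref{theo:main} does not involve and which our argument does not address.

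The work closest to our proof is the solution of the orthogonal Procrustes problem by Sch\"onemann \cite{Schonemann} and Cliff \cite{Cliff}, together with ten Berge's trace bound for submatrices of orthogonal matrices \cite{tenBerge}. The idea of bounding the coefficient of each singular value by one comes from this literature, and we claim no new inequality. Lower bounds on the CCA optimality gap by a squared distance appear in \cite{GMZ}. The factors $L_x,L_y$ in our proof are the usual square roots of the covariances.

The simplification lies in the steps that are removed. The general trace inequality is replaced by the expansion of one square, which does not even use the order of the singular values. No equivalence between an original and a whitened problem has to be established, because we evaluate the objective directly at a feasible pair. As a result $L_x$ and $L_y$ need not be invertible, and the singular T-SVD constraints are covered by the same lines as the Tikhonov ones.

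\section{Numerical Example}\label{sec:example}
\head{An Unbounded Instance.} Let $a=(1,-1,0)^\top/\sqrt2$ and $b=(1,1,-2)^\top/\sqrt6$. Take $X=Y=[\,2a\ \ b\,]$ and $k_x=k_y=1$. The data are centered and have full column rank, and
\[
X^\top Y=\mathrm{diag}(4,1),\qquad X_{k_x}^\top X_{k_x}=Y_{k_y}^\top Y_{k_y}=\mathrm{diag}(4,0).
\]
For every real $t$, the pair $U=V=(\tfrac12,t)^\top$ is feasible for \eqref{eq:printed} and has objective $1+t^2$. The pair $(U_*,V_*)$ has objective $1$. Hence the T-SVD statement of \cite{MMG} is false if read literally.

\section{Conclusion}
Both regularized CCA formulas follow from one sum of squares identity, because the constraint on the smaller view involves a square orthogonal matrix. For truncated SVD regularization, the objective must be truncated together with the constraints, unless that truncation already leaves it unchanged.

\appendix
\section{Appendix: Proofs}\label{ap:proofs}

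\begin{proof}[Proof of Theorem \ref{theo:main}]
~\\
1) \emph{Problems \eqref{eq:tikh} and \eqref{eq:tsvd}.} Define $C$, $T$ and $L_x$ as follows, and $L_y$ likewise:
\[
\begin{array}{l|ccc}
 & C & T & L_x\\ \hline
\text{Tikhonov} & X^\top Y & T_{\gamma_x,\gamma_y} & (\Sigma_x^2+\gamma_xI)^{1/2}V_x^\top\\
\text{T-SVD} & X_{k_x}^\top Y_{k_y} & T_{k_x,k_y} & \Sigma_{k_x}V_{k_x}^\top
\end{array}
\]
In both cases $C=L_x^\top TL_y$, and the constraints say that $G=L_xU$ and $H=L_yV$ have orthonormal columns. At $(U_*,V_*)$ we have $G=P_x$ and $H=P_y$. So this pair is feasible, and $U_*^\top CV_*=P_x^\top TP_y=\Sigma$.

Now let $(U,V)$ be any feasible pair. Write $T=\sum_{i=1}^k\sigma_ip_iq_i^\top$, where $p_i$ and $q_i$ are the columns of $P_x$ and $P_y$. Since $k$ is the smaller dimension of $T$, one of $G,H$ is square. By the symmetry between the views, assume it is $H$. Then $H$ is orthogonal, so $w_i=GH^\top q_i$ is a unit vector, and
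\[
\Tr(U^\top CV)=\Tr(G^\top TH)=\sum_{i=1}^k\sigma_i\scal{p_i}{w_i}
=\Tr\Sigma-\frac12\sum_{i=1}^k\sigma_i\nor{p_i-w_i}^2\le\Tr\Sigma .
\]
Hence $(U_*,V_*)$ is optimal.

\medskip\noindent
2) \emph{The printed objective \eqref{eq:printed}.} The T-SVD weights satisfy $U_*=\Pi_xU_*$ and $V_*=\Pi_yV_*$, so $U_*^\top X^\top YV_*=U_*^\top CV_*=\Sigma$. Suppose that \eqref{eq:printed} is bounded above, and let $(U,V)$ be feasible. Replacing $U$ by $\Pi_xU+t(I-\Pi_x)U$ preserves feasibility for every real $t$. The objective is affine in $t$ and bounded above, hence constant. So replacing $U$ by $\Pi_xU$, and then in the same way $V$ by $\Pi_yV$, leaves it unchanged:
\begin{equation}\label{eq:agree}
\Tr(U^\top X^\top YV)=\Tr(U^\top X_{k_x}^\top Y_{k_y}V)\quad\text{for all feasible }(U,V).
\end{equation}
Thus \eqref{eq:printed} and \eqref{eq:tsvd} are the same problem.

\medskip\noindent
3) \emph{Spectral filtering.} The first identity is the definition of $T_{\gamma_x,\gamma_y}$, since diagonal matrices commute. For the second, $f_{k_x}(\sigma_{x,i})=f_{k_y}(\sigma_{y,j})=1$ whenever $i\le k_x$ and $j\le k_y$. The leading block is therefore that of $U_x^\top U_y$, which is $U_{k_x}^\top U_{k_y}$.
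\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bounded}]
Let $E=X^\top Y-X_{k_x}^\top Y_{k_y}$. If $E=0$, then \eqref{eq:printed} is \eqref{eq:tsvd}, which has a maximum.

Conversely, suppose that \eqref{eq:printed} is bounded above. By \eqref{eq:agree}, $\Tr(U^\top EV)=0$ for every feasible pair. Changing the sign of the first column of $U$ preserves feasibility. Subtracting the two traces gives $u^\top Ev=0$, where $u$ and $v$ are the first columns of $U$ and $V$.

The map $L_x=\Sigma_{k_x}V_{k_x}^\top$ is onto $\mathbb{R}^{k_x}$. So every $u$ with $\nor{L_xu}=1$ occurs as such a first column: extend $L_xu$ to $k\le k_x$ orthonormal vectors, and take preimages of the added vectors as the other columns. The same holds for $v$. By scaling, $u^\top Ev=0$ for all $u\notin\ker L_x$ and $v\notin\ker L_y$. Both sets are dense, so $E=0$.
\end{proof}

\end{document}
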